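# Twice the Data Replaces the Refits: Sharp Exponents for Permutation Tests with Trained Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation tests are exact for any statistic, but when the statistic contains a trained model, a test at level $\alpha$ refits that model about $1/\alpha$ times. Fawkes, Hu, Evans and Sejdinovic gave a scheme that stays exact with any number of refits, without a guarantee of power. We ask how few refits can preserve power. We treat a thresholded statistic of $n$ matched pairs as a black box, and let an exact procedure use $Kn$ pairs to compete with the full permutation test on $n$. Up to factors polynomial in $n$, the necessary and sufficient number of fits is $\alpha^{-(2-K)_++o(1)}$. So no adaptive scheme improves the exponent on the same data, while slightly more than twice the data makes the cost polynomial in $n$ and $\log(1/\alpha)$. The upper bound comes from a new e-value, which recovers the evidence of the full permutation distribution without approximating that distribution.

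## 1 Introduction

This paper concerns the cost of exact tests whose statistics must be trained. The doubly robust kernel statistics of Fawkes et al. (2022) are an example, since each evaluation fits a propensity model and a conditional mean embedding. Proposition 1 of that paper shows that one may retrain on only $N$ permutations of a training set, permute the test set freely, and remain valid for every statistic and every $N$. It leaves open how small $N$ can be, for this or any other scheme, before power is lost. We make three contributions.

1. We prove that, with $Kn$ matched pairs, every valid procedure needs $\alpha^{-(2-K)+o(1)}$ fits to keep the power of the full permutation test on $n$ pairs. The procedure may resplit, cross-fit and choose its training sets adaptively. On the basic form of our example, the scheme of Fawkes et al. is optimal up to a constant.
2. We construct an exact e-value for any bounded statistic, using polynomially many fits. Its expected logarithm is at least about $K-1$ times that of the full permutation e-value. The resulting test attains the exponent in the lower bound, so the threshold $K=2$ is sharp.
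3. We remove the dependence on $n$ for local alternatives. We also show that the threshold disappears when matched sets may be arbitrarily large.

### 1.1 Related work

Monte Carlo permutation tests (Dwass, 1957; Ramdas et al., 2023) cannot return a p-value below $1/(N+1)$ from $N$ resamples. Sequential versions (Besag and Clifford, 1991) save work mainly when they do not reject. Barber and Ramdas (2026) study validity without joint exchangeability, and Cha et al. (2026) show that power need not be monotone in $N$. The only general way we know to trade data for resamples is to test $\lfloor K\rfloor$ disjoint batches and combine the results. This costs about $K\alpha^{-1/\lfloor K\rfloor}$ fits, a positive power of $1/\alpha$ for every $K$.

Other savings restrict the statistic or weaken the guarantee. Holdout tests (Tansey et al., 2022) fit once and give up the evidence in the training set. Domingo-Enrich et al. (2025) exploit the form of quadratic statistics, and Martinez-Taboada et al. (2023) calibrate a doubly robust kernel test asymptotically. Our black-box formulation is in the spirit of Kim and Barber (2023). Our Proposition 2 is a relative of the limits on estimating divergences in McAllester and Stratos (2020).

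The construction borrows several ideas. Turning a distinguisher into a predictor is the hybrid argument of Yao (1982). Vadhan and Zheng (2012) give a Kullback–Leibler version, in a setting where polynomially many further samples are available. Our telescoping identity resembles the performance difference lemma of Kakade and Langford (2002). Etesami et al. (2020) steer a product distribution using estimated conditional expectations. Paying for a data-dependent auxiliary variable by its likelihood ratio is the bits-back idea of Hinton and van Camp (1993). To our knowledge, these ideas have not previously given an exact test at a constant cost in sample size.

## 2 Background and Notation

### 2.1 Causal Set Up

The data are independent matched sets $Z_j=(U_j,T_j)$ with a common law $P$. Each set has $k$ members, one of whom is treated. The variable $U_j$ lists their covariates and outcomes in an order that does not use the treatments, and $T_j\in[k]=\{1,\dots,k\}$ identifies the treated member. We call $T_j$ the *label*.

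As in Fawkes et al., we assume that under Fisher's sharp null the matching makes treatment exchangeable within sets. The null hypothesis is therefore
$$H_0:\ T_j\text{ is uniform on }[k]\text{ given }U_j .$$
Write $P^\circ$ for the null law obtained from $P$ by redrawing the label uniformly. Throughout, $L=\log(1/\alpha)$.

### 2.2 Permutation Tests with Trained Statistics

A statistic is a function $S$ of $n$ matched sets with values in $[0,1]$. The *full permutation test* ranks $S(\mathbf U,\mathbf T)$ among all $k^n$ values $S(\mathbf U,\mathbf t)$. Put
$$\pi(\mathbf U)=k^{-n}\sum_{\mathbf t}S(\mathbf U,\mathbf t).$$
We call $S$ *binary* if its values are $0$ and $1$, as when it indicates that a kernel statistic exceeds a critical value. For binary $S$, the full test rejects at level $\alpha<1$ exactly when $S(\mathbf U,\mathbf T)=1$ and $\pi(\mathbf U)\le\alpha$.

An *e-value* is a nonnegative variable with null expectation at most one. For $\mu>0$, the *full permutation e-value* (Wang and Ramdas, 2022; Koning, 2023) is
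$$E_{\rm full}=\frac{e^{\mu S(\mathbf U,\mathbf T)}}{k^{-n}\sum_{\mathbf t}e^{\mu S(\mathbf U,\mathbf t)}} .$$
Its usual Monte Carlo version with $N$ resamples never exceeds $N+1$.

**Definition 1.** A *procedure with $N\ge1$ fits* receives $M\ge n$ matched sets. It evaluates $S$ at no more than $N$ inputs, chosen adaptively and possibly at random, and then accepts or rejects. The inputs are arbitrary lists of $n$ sets and need not come from the data. The procedure is *valid at level $\alpha$* if it rejects with probability at most $\alpha$ for every $S$ and every null law.

## 3 A Lower Bound on the Number of Fits

Take $k=2$. Let $U=0$ with probability $1-p$, and otherwise let $U$ be uniform on a large set $[D]$. Pairs with $U\ne0$ are called *informative*. For a classifier $g:[D]\to\{1,2\}$, let $P_g$ set $T=g(U)$ on informative pairs and draw $T$ uniformly on the others. In causal terms, an informative pair with covariate $u$ has $Y(1)=(u,g(u))$ and $Y(0)=(u,3-g(u))$, and its members are listed by outcome.

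A list $\mathcal G$ of classifiers defines a learner, which takes $n$ pairs. If these contain at least $\ell$ distinct informative values of $U$, it returns the first member of $\mathcal G$ that labels every informative pair correctly. If there are too few such values, or no such member, it returns nothing. Let $S_{\mathcal G}$ indicate that a classifier is returned. The bounds below hold even if every fit also reveals that classifier.

**Lemma 1.** *Let $\mathcal E$ be the event that the informative values among the $M$ observed pairs are distinct and number between $\ell$ and $m$. Suppose that $\Pr(\mathcal E)\ge7/8$ and $N\le2^\ell/8$. If a procedure with $N$ fits is valid at level $\alpha$ and has power at least $1/2$ at $(S_{(g)},P_g)$ for every $g$, then*
$$\alpha\ \ge\ \frac{2^{\ell-m}}{64N}.$$

The obstruction is that $N$ fits cannot tell a learner with one classifier from a learner with about $2^\ell/N$ of them, and the second overfits far more often.

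For $p=1$, $\ell=n$ and $m=M$, the lemma gives $\alpha\ge2^{n-M}/(64N)$. Now apply the scheme of Fawkes et al. with $n$ training pairs, $N$ training permutations and all test permutations. As the statistic, use the number of correct test predictions, or $-1$ if no classifier is returned. On $\mathcal E$, the p-value is $2^{n-M}/(N+1)$ unless a sampled training permutation is the identity. Their scheme is therefore optimal here up to a constant.

**Theorem 1.** *Fix $K\in[1,2]$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for $\alpha\le c$ and $n\ge2\lceil\log_2(1/\alpha)\rceil$. Suppose a procedure on $\lfloor Kn\rfloor$ matched pairs is valid at level $\alpha$ and uses*
$$N<\tfrac1{256}\,\alpha^{-(2-K-\delta)}$$
*fits. Then there are a binary $S$ and a law $P$ at which its power is below $1/2$, although the full permutation test at level $\alpha$ on $n$ pairs has power at least $1-\alpha^c$.*

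## 4 Exact Testing with Few Fits

### 4.1 A Forecasting E-value

We read the matched sets in random order and use the statistic to forecast each label. Along the way we assemble an artificial data set whose labels are drawn from the forecasts.

A *state* $(w,A)$ consists of a list $w$ of at most $n$ artificial sets and a set $A\subseteq[M]$ of unread indices. A *completion* of the state appends $n-|w|$ observed sets to $w$, with their true labels, sampled uniformly without replacement from $A$. Let $v(w,A)$ be the mean of $S$ over completions. If $|w|+|A|<n$, put $v(w,A)=1$.

**Algorithm 1.** Given $\theta\in(0,1)$ and $\tau>0$, put $\lambda=\theta\tau$ and $B=\lceil k\lambda^2M/4\rceil$. Start with $w$ empty, $A=[M]$ and $\Pi=\rho=1$. While $|w|<n\le|w|+|A|$, repeat the following steps.

1. Remove a uniformly chosen index $j$ from $A$.
2. For each $t\in[k]$, let $\hat v_t$ be the average of $S$ over $B$ independent completions of $(w+(U_j,t),A)$. Form the forecast
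$$b(t)=\frac{e^{\lambda\hat v_t}}{k^{-1}\sum_{u=1}^k e^{\lambda\hat v_u}} .$$
3. Multiply $\Pi$ by $b(T_j)$.
4. Toss a coin with success probability $\theta$. On success, draw $t$ with probability $b(t)/k$, append $(U_j,t)$ to $w$, and multiply $\rho$ by $b(t)$.

Return $E=\Pi/\rho$.

The run is *complete* if it ends with $|w|=n$. It is incomplete with probability $f=\Pr\{\mathrm{Bin}(M,\theta)<n\}$. Write $\kappa=1/\theta-1$.

The product $\Pi$ alone need not be an e-value, because $w$ has been influenced by labels that are forecast later. Dividing by $\rho$ pays for this influence exactly. We bet on about $1/\theta$ labels for each label that we pay for, which explains the factor $\kappa$ below.

**Theorem 2.** *For every statistic $S$ with values in $[0,1]$, Algorithm 1 uses at most $kMB$ fits, and $\mathbb E[E]=1$ under $H_0$. If $\tau=\kappa\mu$, then for every law $P$,*
$$\mathbb E_P\log E\ \ge\ \kappa\big(\mathbb E_P\log E_{\rm full}-\mu f\big)-1 .$$

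If $M=\lfloor Kn\rfloor$ and $\theta$ is slightly above $1/K$, then $\kappa$ is close to $K-1$ and $f$ is exponentially small in $n$. No symmetry, smoothness or stability of the learner is assumed.

### 4.2 Matching the Power of the Full Permutation Test

For $K>2$, the e-value supplies all the evidence that a test at level $\alpha$ needs. For $K\le2$, we obtain the remainder by refitting on permutations of the artificial data set $w$.

**Theorem 3.** *Fix $1<K\le3$ and $0<\delta\le(K-1)/2$, and put $\nu=(2-K+\delta)_+$. There is $C=C(K,\delta)$ such that, for $n\ge C$, $\alpha\le1/C$ and $k\ge2$, some procedure on $\lfloor Kn\rfloor$ matched sets is valid at level $\alpha$ and uses*
$$N\le Cn\log k\,\big(k^2n^2L^2+\alpha^{-\nu}\big)$$
*fits. If $S$ is binary and the full permutation test on $n$ sets has power at least $1-\beta$ at level $\alpha$, or even at the larger level $\alpha^{1-\delta/8}$, then this procedure has power at least*
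$$1-32\beta/\delta-\alpha^{\delta/8}.$$

Say that a sequence of procedures *preserves consistency* if its power tends to one along every sequence of binary statistics and laws for which the power of the full test tends to one. Letting $\delta\downarrow0$ in Theorems 1 and 3, and discarding data when $K>3$, gives the exact exponent.

**Corollary 1.** *Fix $K>1$ and $k=2$. Let $\alpha\to0$ with $2\lceil\log_2(1/\alpha)\rceil\le n=\alpha^{-o(1)}$. Among valid procedures on $\lfloor Kn\rfloor$ pairs that preserve consistency,*
$$\inf\ \limsup\ \frac{\log N}{\log(1/\alpha)}=(2-K)_+ .$$

For a real-valued statistic $S'$, the critical value need not be known exactly. Take a grid of $V\le\alpha^{-\delta/8}$ candidates $c$, run the procedure on each $\mathbb 1\{S'>c\}$ at level $\alpha/V$, and reject if any run rejects. Since $(\alpha/V)^{1-\delta/8}\ge\alpha$, the same power bound holds whenever one grid point satisfies $q_\alpha\le c<S'$ with probability at least $1-\beta$. Here $q_\alpha$ is the permutation critical value of $S'$.

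### 4.3 Dependence on the Number and Size of Matched Sets

Theorem 3 improves on Monte Carlo only when $1/\alpha$ exceeds a power of $n$. For local alternatives, grouping the data removes this restriction.

**Proposition 1.** *Fix $k$, and let $K,\delta,\nu$ be as in Theorem 3. There is $C$ such that, if $n=an'$ for integers $a\ge1$ and $n'\ge C$, and $\alpha\le1/C$, some valid procedure on at most $Kn$ sets uses*
$$N\le Cn'\log n'\,\big(n'^4L^2+\alpha^{-\nu}\big)$$
*fits. Its power is at least $1-32\beta/\delta-C\alpha^{\delta/16}$ whenever $S$ is binary, the full test at level $\alpha$ has power at least $1-\beta$, and $n\chi^2(P\|P^\circ)\le n'$.*

For $K>2$, $\delta\le K-2$ and $n'$ polynomial in $L$, the number of fits is thus polynomial in $L$, however large $n$ is.

The dependence on $k$ cannot be removed. Large matched sets arise when overlap is weak, and then no fixed multiple of the data suffices.

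**Proposition 2.** *Let $K\ge1$, $0<\beta\le1/2$, $\alpha\le1/5$, $k\ge1/\alpha$ and $n\ge\log(1/\beta)$. Suppose a valid procedure on $\lfloor Kn\rfloor$ sets has power at least $1/2$ whenever the full test of a binary statistic has power at least $1-\beta$. Then*
$$N\ge\tfrac18(5\alpha)^{-1/m},\qquad m=16K\log(1/\beta).$$

## 5 Conclusion

The scheme of Fawkes et al. is valid with any number of refits, but on the same data no scheme can preserve power for all statistics with $\alpha^{-1+\varepsilon}$ of them. Extra data lowers the exponent linearly, and the exponent vanishes at twice the sample size.

We have not optimized the polynomial factors, and we do not claim that the procedure is practical at conventional levels. Two questions remain. The first is whether the dependence on $n$ can be removed for all alternatives. The second is whether Theorem 3 extends to real-valued statistics whose permutation critical value varies too much with $\mathbf U$ for any fixed threshold to work.

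## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $H=\lfloor2^\ell/(8N)\rfloor\ge2^\ell/(16N)$. Draw $\mathcal G=(g_1,\dots,g_H)$ with independent uniform entries. Independently, draw the data from the null law $P_g^\circ$, which does not depend on $g$. Validity holds for each fixed $\mathcal G$, so the procedure run with this learner rejects with probability at most $\alpha$.

Let $\mathcal A_a$ be the event that three things happen:

- $\mathcal E$ holds;
- $g_a$ labels every informative observed pair correctly;
- the procedure, run with the same internal randomness on the one-element list $(g_a)$, rejects.

Given any $U_1,\dots,U_M$ in $\mathcal E$, the second event has probability at least $2^{-m}$. Conditionally on it, $g_a$ is uniform and the labels follow $P_{g_a}$. The power assumption therefore gives
$$\Pr(\mathcal A_a)\ge2^{-m}\big(\tfrac12-\tfrac18\big).$$

Consider the full data set, together with those inputs of the one-element run that contain at least $\ell$ distinct informative values. These are at most $N+1$ lists of pairs, and they are independent of the classifiers other than $g_a$. On $\mathcal A_a$, each other classifier is consistent with a given one of these lists with probability at most $2^{-\ell}$. Let $\mathcal B_a\subseteq\mathcal A_a$ be the event that no other classifier is consistent with any of them. Since $H(N+1)2^{-\ell}\le1/4$,
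$$\Pr(\mathcal B_a)\ge\tfrac34\cdot\tfrac38\cdot2^{-m}\ge\tfrac14\,2^{-m}.$$

On $\mathcal B_a$, the run with $\mathcal G$ receives the same answers as the run with $(g_a)$, including the returned classifiers, and so it rejects. The events $\mathcal B_a$ are disjoint, because on $\mathcal B_a$ only the $a$th entry of $\mathcal G$ is consistent with the full data. Hence $\alpha\ge H2^{-m}/4\ge2^{\ell-m}/(64N)$. ∎

### A.2 Proof of Theorem 1

Take $\ell=\lceil\log_2(1/\alpha)\rceil$, $p=(1+\delta/4)\ell/n$, $m=(K+\delta)\ell$ and $D\ge M^2/\alpha$, where $M=\lfloor Kn\rfloor$.

The expected number of informative pairs is $(1+\delta/4)\ell$ among $n$ pairs, and at most $(K+\delta/2)\ell$ among $M$ pairs. Two informative values coincide with probability at most $\alpha$. By the Chernoff bound, for small enough $c$ and $\alpha\le c$, we have $\Pr(\mathcal E)\ge7/8$. Also, $n$ pairs contain at least $\ell$ distinct informative values with probability at least $1-\alpha^c$.

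For $S_{(g)}$ we always have $\pi\le2^{-\ell}\le\alpha$. So the full test has power at least $1-\alpha^c$ under $P_g$.

The assumed bound on $N$ implies $N\le2^\ell/8$. If the procedure had power at least $1/2$ for every $g$, then Lemma 1 and $2^{-\ell}\ge\alpha/2$ would give
$$N\ge\frac{(\alpha/2)^{K-1+\delta}}{64\alpha}\ge\frac{\alpha^{-(2-K-\delta)}}{256},$$
a contradiction. ∎

### A.3 Proof of Theorem 2

There are at most $M$ steps, each using $kB$ fits.

Call the sequence of removed indices and coin tosses the *skeleton* of the run. It determines the length of the run and which indices enter $w$. Its law does not involve the data or the artificial labels. We may suppose that the index tuples used for completions are drawn in advance, independently for every possible combination of $|w|$, $A$ and $t$. Call these the *seeds*. The data, skeleton and seeds are independent.

Given all three, the vector $\mathbf t$ of artificial labels has probability $k^{-|w|}\rho(\mathbf t)$. Write $\operatorname{avg}_{\mathbf t}$ for the uniform average over such vectors. Conditionally on the data, skeleton and seeds, every function $\phi$ then satisfies
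$$\mathbb E[1/\rho]=1,\qquad \mathbb E\log\rho\ \ge\ \mathbb E\,\phi(\mathbf t)-\log\operatorname{avg}_{\mathbf t}e^{\phi(\mathbf t)} .\tag{1}$$
The second statement is the Donsker–Varadhan inequality. It follows from Jensen's inequality applied to $e^\phi/\rho$.

**Validity.** Fix $U_1,\dots,U_M$, the skeleton and the seeds. Let $j_i$ and $b_i$ be the index and forecast at step $i$. For any $\gamma(\mathbf t)\ge0$ that does not depend on the true labels, $\rho$ cancels, and
$$\mathbb E[E\,\gamma(\mathbf t)\mid T_1,\dots,T_M]=\operatorname{avg}_{\mathbf t}\ \gamma(\mathbf t)\prod_i b_i(T_{j_i}).$$

For fixed $\mathbf t$, the function $b_i$ depends only on the true labels that remain unread after step $i$, and it has average one over $[k]$. Thus $T_{j_1}$ appears only as the argument of the first factor. Under $H_0$, integrating it out replaces that factor by one. The same then applies to $T_{j_2}$, and so on. Hence, under $H_0$,
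$$\mathbb E[E\,\gamma(\mathbf t)]=\operatorname{avg}_{\mathbf t}\gamma(\mathbf t).\tag{2}$$
Taking $\gamma=1$ proves validity.

**Growth.** Now fix the data only. Let $v_0$ and $v_{\rm end}$ be the values of $v$ at the first and last states. We claim that
$$\mathbb E\log E\ \ge\ \kappa\,\mathbb E\log\rho+\tau(v_0-\mathbb E\,v_{\rm end})-1.\tag{3}$$

Condition on the history up to a state $(w,A)$ at which the loop continues. For the uniformly chosen $j\in A$, put
$$h=\lambda v(w,A),\qquad h_0=\lambda v(w,A\setminus j),\qquad h_t=\lambda v\big(w+(U_j,t),A\setminus j\big).$$
Conditioning on the first index of a completion gives $\mathbb E\,h_{T_j}=h$. If $|w|+|A|>n$, deleting a uniform index does not change the law of a completion, so $\mathbb E\,h_0=h$. If $|w|+|A|=n$, then $h_0=\lambda\ge h$. In both cases,
$$\mathbb E\big[\theta h_{T_j}+(1-\theta)h_0\big]\ge h.\tag{4}$$

Given $j$, each $\hat h_t=\lambda\hat v_t$ is unbiased for $h_t$, with variance at most $\lambda^2/(4B)$. Let $\hat p$ and $p$ be the probability vectors on $[k]$ proportional to $e^{\hat h_t}$ and $e^{h_t}$. The map $(h_t)\mapsto p$ has Jacobian $\operatorname{diag}(p)-pp^\top$, so it is 1-Lipschitz. Therefore
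$$\mathbb E\sum_t\hat p_t(\hat h_t-h_t)=\mathbb E\sum_t(\hat p_t-p_t)(\hat h_t-h_t)\le\frac{k\lambda^2}{4B}\le\frac1M.\tag{5}$$

Write $\log b(t)=\hat h_t-\Lambda$, where $\Lambda$ is the logarithm of the normalizer. The expected change in $\theta\log\Pi-\log\rho+\lambda v$ during the step is
$$\mathbb E\Big[\theta(\hat h_{T_j}-\Lambda)-\theta\sum_t\hat p_t(\hat h_t-\Lambda)+\theta\sum_t\hat p_th_t+(1-\theta)h_0-h\Big].$$
The terms in $\Lambda$ cancel. By unbiasedness, (4) and (5), what remains is at least $-\theta/M$. Summing over at most $M$ steps gives
$$\theta\,\mathbb E\log\Pi-\mathbb E\log\rho+\lambda(\mathbb E\,v_{\rm end}-v_0)\ge-\theta.$$
Dividing by $\theta$ and rearranging proves (3).

**Comparison with $E_{\rm full}$.** Let $\tau=\kappa\mu$ and put $\Psi(\mathbf U)=\log\operatorname{avg}_{\mathbf t}e^{\mu S(\mathbf U,\mathbf t)}\ge0$. Given a complete skeleton, let $\mathbf U_w$ be the list of values of $U$ that it places in $w$. Then (1) gives $\mathbb E[\log\rho-\mu v_{\rm end}]\ge-\Psi(\mathbf U_w)$. Given an incomplete skeleton, the same expectation is at least $-\mu$.

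Now average over the data. Any $n$ distinct indices chosen independently of the data select a sample from $P^n$. So (3) yields
$$\mathbb E_P\log E\ge\kappa\big(\mu\,\mathbb E_PS-(1-f)\mathbb E_P\Psi-\mu f\big)-1\ge\kappa\big(\mathbb E_P\log E_{\rm full}-\mu f\big)-1 .\qquad∎$$

### A.4 Proof of Theorem 3

Put $x=\delta/8\le1/8$ and $M=\lfloor Kn\rfloor$, and choose
$$\theta=\frac1{K-x},\quad \tau=(1+4x)L,\quad \alpha_0=\alpha^{1-x},\quad N_0=\lfloor\alpha^{-\nu}\rfloor,\quad r=\lceil M\log_2k\rceil .$$
Then $\kappa=K-1-x\in(0,2)$ and $\nu\le1-\delta$. Since $M\theta/n\to K/(K-x)>1$, a large enough $C$ ensures
$$f\le x/2,\qquad N_0\alpha_0\le x,\qquad \alpha(N_0+1)\le1,\qquad xL\ge8 .$$

**The procedure.** One *round* runs Algorithm 1. If the run is complete, it draws $N_0$ copies $w^1,\dots,w^{N_0}$ of $w$ with independent uniform labels and sets
$$G=\frac12+\frac{N_0+1}{2}\,S(w)\prod_{i=1}^{N_0}\big(1-S(w^i)\big).$$
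Otherwise it sets $G=1/2$. The round returns $W=EG$. We perform $r$ rounds on the same data with independent randomness, and reject if $W_l\ge2^l/\alpha$ for some $l\le r$. This uses at most $r(kMB+N_0+1)$ fits, which is within the stated bound.

**Validity.** For a complete skeleton, the mean of $G$ over the copies and over uniform labels in $w$ is
$$\tfrac12+\tfrac12(N_0+1)\pi(1-\pi)^{N_0}\le1,\qquad \pi=\pi(\mathbf U_w).$$
By (2), $\mathbb E\,W\le1$ under $H_0$. Markov's inequality then bounds the type I error by $\sum_l2^{-l}\alpha\le\alpha$.

**The mean of one round.** Call a skeleton *good* if it is complete and $\pi(\mathbf U_w)\le\alpha_0$. Define the following function of the data:
$$\Delta=1-v_0+\Pr(\text{the skeleton is not good}\mid\text{data}).$$
We have $\Delta\ge f$, and the power assumption gives $\mathbb E_P[\Delta-f]\le2\beta$. Hence $\Pr(\Delta>x)\le4\beta/x=32\beta/\delta$. For the rest of the proof, fix data with $\Delta\le x$.

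Condition on a good skeleton and write $\sigma=\mathbb E\,S(w)=\mathbb E\,v_{\rm end}$. Applying (1) with $\phi=S(w)\log(1/\alpha_0)$ gives
$$\mathbb E\log\rho\ge(1-x)L\sigma-\log2 .$$
Given $w$, all the copies have $S=0$ with probability at least $1-N_0\alpha_0\ge1-x$. Since $\log(N_0+1)\ge\nu L$,
$$\mathbb E\log G\ge(1-x)\nu L\sigma-\log2 .$$
Moreover,
$$(1-x)(\kappa+\nu)\ge K-1+\nu-4x\ge1+4x .$$
So $\kappa\log\rho+\log G-\tau v_{\rm end}$ has conditional mean at least $-3\log2$ given a good skeleton. Given any other skeleton, its conditional mean is at least $-\tau-\log2$. Combining these bounds with (3),
$$\mathbb E\log W\ge\tau(1-\Delta)-4\ge(1+4x)(1-x)L-4\ge(1+2x)L .\tag{6}$$

**From the mean to power.** Let $Y=\log_2(\alpha W)$, so that $\mathbb E\,Y\ge2xL$ by (6). We have $\Pi\le k^M\le2^r$, $\alpha G\le1$ and $\mathbb E[1/\rho]=1$. Therefore
$$\mathbb E(Y-r)_+\le\mathbb E\,2^{Y-r}\le1 .$$
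It follows that
$$\sum_{l=1}^r\Pr(Y\ge l)\ge\mathbb E\min(Y,r)-1\ge2xL-2\ge xL .$$
The rounds are independent given the data. The probability that none of them rejects is thus at most $e^{-xL}=\alpha^{\delta/8}$. ∎

### A.5 Proof of Proposition 1

Divide the data into blocks of $a$ sets. For each block, draw $n'-1$ independent uniform label vectors, and insert the true label vector among them at a uniform position. Regard the block as one matched set of size $n'$. Its label is that position, and its variable $U$ records the original values of $U$ together with the $n'$ label vectors.

Under $H_0$ the vectors are independent and uniform, so the new data also satisfy $H_0$. Define a statistic of $n'$ blocks by evaluating $S$ with the label vectors that the new labels select. Apply Theorem 3 with both $n$ and $k$ replaced by $n'$. This proves validity and the bound on $N$.

At the true labels the new statistic equals $S$. Let $\pi'$ be its permutation average. Put $x=\delta/8$ and $q=4/x$, and let $F=dP^a/d(P^\circ)^a$ be the likelihood ratio of a block. Since $dP/dP^\circ\le k$, and $y^q\le1+q(y-1)+C_1(y-1)^2$ on $[0,k]$,
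$$\|F\|_q^q\le\big(1+C_1\chi^2(P\|P^\circ)\big)^a\le e^{C_1},$$
where the norm is taken under $(P^\circ)^a$.

Selecting a uniform position gives a block with density $1-1/n'+F/n'$. The event $\{S=1,\ \pi\le\alpha\}$ has probability at most $\alpha$ under $(P^\circ)^n$. By Hölder's inequality,
$$\mathbb E_P\big[\pi'\,\mathbb 1\{\pi\le\alpha\}\big]\le\alpha^{1-1/q}\big(1+\|F\|_q/n'\big)^{n'}\le C_2\,\alpha^{1-x/4}.$$
Hence $\Pr(\pi\le\alpha,\ \pi'>\alpha^{1-x})\le C_2\alpha^{3x/4}$. The full test for the new data therefore has power at least $1-\beta-C_2\alpha^{3x/4}$ at level $\alpha^{1-x}$, and Theorem 3 gives the result. ∎

### A.6 Proof of Proposition 2

If $N>k/8$ the conclusion holds, so assume $N\le k/8$. Draw $U$ as in Section 3, with $p=\log(1/\beta)/n$. For $\Gamma\subseteq[D]\times[k]$, let $S_\Gamma$ indicate that the input contains an informative set and that the first such set belongs to $\Gamma$.

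For $g:[D]\to[k]$, define $P_g$ as before and let $\Gamma_g$ be the graph of $g$. The statistic $S_{\Gamma_g}$ has $\pi\le1/k\le\alpha$, so its full test has power $1-(1-p)^n\ge1-\beta$ under $P_g$. The procedure therefore has power at least $1/2$ for every $g$.

Let $\mathcal E'$ be the event that the observed informative values are distinct and number at most $m$. By Markov's inequality, $\Pr(\mathcal E')\ge7/8$ for large $D$. Let $\Gamma_0$ be the collection of informative observations, and call the run of the procedure with $S_{\Gamma_0}$ the *reference run*. It depends only on the data and the internal randomness.

Take $g$ uniform and draw the data from $P_g$. The run with $S_{\Gamma_g}$ departs from the reference run only if the latter guesses $g(u)$ at an unobserved $u$. This has probability at most $N/k\le1/8$. Hence
$$\Pr(\mathcal E'\text{ holds and the reference run rejects})\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14 .$$
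On $\mathcal E'$ the labels are independent and uniform, so the same bound holds for null data.

Now take null data. Independently, put each point of $[D]\times[k]$ into $\Gamma$ with probability $1/(8N)$. Given the data and the reference run, on $\mathcal E'$, the set $\Gamma$ contains $\Gamma_0$ and none of the other queried points with probability at least $\frac78(8N)^{-m}$. On that event the run with $S_\Gamma$ equals the reference run. Validity gives $\alpha\ge\frac7{32}(8N)^{-m}\ge\frac15(8N)^{-m}$, which is the claim. ∎
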